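# Independent Component Analysis with Any Number of Heavy Tails using Distance Covariance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Independent component analysis (ICA) starts from the model

$$X=AS, \tag{1.1}$$

in which $A$ is an unknown invertible $m\times m$ matrix, $m\ge2$, and the sources $S_1,\dots,S_m$ are independent. From observations $X(j)=AS(j)$, $1\le j\le n$, one estimates $W_0=A^{-1}$ up to the scale, sign and order of its rows.

Sources of infinite variance arise in vector autoregressions with disaster-type shocks. The disaster series of Davis and Ng [6] has an estimated tail index close to one, so even its mean may be infinite. A system may also contain several such shocks.

Chen and Bickel [3] studied a characteristic function criterion with a finite weight measure. They proved its consistency without moment assumptions, and showed that prewhitening can remain valid under heavy tails. Matteson and Tsay [11] combined prewhitening with distance covariance, for sources of finite variance. Martinoli et al. [10] recently proved asymptotic normality of that method, assuming more than four moments. Anderson et al. [1] justified whitening by the sample covariance under a moment of order greater than one, and Leyder et al. [8] replaced both the whitening and the criterion by robust versions.

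The closest work is that of Davis and Fernandes [5]. Their main result, Theorem 3.2, asserts that the prewhitened distance covariance estimator $\hat W$ is consistent in probability for stationary ergodic sources with finite means, provided *at most one* source has infinite variance. (We refer throughout to the manuscript of January 2022. We have not seen the later version cited in [10].)

We remove the restriction to one heavy tail and determine how many moments are needed. Two estimators must be distinguished. Both search over the same prewhitened matrices. The estimator $\hat W$ evaluates the criterion at these matrices directly, while $\check W$ first scales their rows to unit length. The second is the minimization over the "acting parameter" space described in [5, Section 3.1], but the first is the one analysed there. All of the following hold with any number of infinite variances.

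- For stationary ergodic sources with finite means, $\check W$ is strongly consistent.
- For i.i.d. samples, $\check W$ is consistent if $\mathbb E|S|^{2/3}<\infty$. This covers Cauchy sources, and the exponent $2/3$ is sharp.
- For i.i.d. samples with square-integrable densities and regularly varying tails of any indices in $(1,2)$, $\check W$ is $\sqrt n$-consistent.
- The original estimator $\hat W$ is consistent in several settings. One is the preceding setting, when the indices are all equal or all at least $1.1$.

Some change of estimator or of hypotheses is unavoidable. We give an i.i.d. model that satisfies every assumption of [5, Theorem 3.2] and in which $\hat W$ is inconsistent. That theorem is therefore false as stated.

Section 2 gives two convergence results for the sample criterion. Section 3 applies them to ICA and contains the main theorem. The longer proofs are in the Appendix.

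## 2 Distance Covariance

**Notation** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm or a Hilbert space norm. The average over the $n$ observations is $\mathbb E_n$, and $\phi_l$ is the characteristic function of $S_l$. Put

$$g_l=\mathbb E_n|S_l|,\qquad e_l(B)=\max_{k\ne l}|B_{kl}|.$$

Positive constants $c,C$ may depend on $A$ and the law of $S$. The following is assumed throughout.

**(I)** The sequence $\{S(j)\}$ is strictly stationary and ergodic. Its marginal law has independent, nondegenerate components, at most one of which is Gaussian.

On $\mathbb R^q$ let $d\omega_q(t)=c_q^{-1}|t|^{-q-1}dt$, with $c_q=\pi^{(q+1)/2}/\Gamma((q+1)/2)$. Let $\Phi(x)=e^{i\langle\cdot,x\rangle}-1\in L^2(\omega_q)$. By Lemma 1 of Székely et al. [13],

$$\|\Phi(x)-\Phi(x')\|^2=2|x-x'|. \tag{2.1}$$

For random vectors $Y\in\mathbb R^p$ and $Z\in\mathbb R^q$, set $\xi(Y,Z)(s,t)=\phi_{Y,Z}(s,t)-\phi_Y(s)\phi_Z(t)$. The distance covariance $\mathcal I(Y,Z)\in[0,\infty]$ is the squared norm of this function in $L^2(\omega_p\otimes\omega_q)$. Its sample version is $\mathcal I_n=\|\xi_n\|^2$, where, in the tensor notation of Lyons [9],

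$$\xi_n(Y,Z)=\mathbb E_n[\Phi(Y)\otimes\Phi(Z)]-\mathbb E_n\Phi(Y)\otimes\mathbb E_n\Phi(Z). \tag{2.2}$$

Both versions are translation invariant. Both are multiplied by $|ab|$ when $(Y,Z)$ is replaced by $(aY,bZ)$.

For an $m\times m$ matrix $B$, put $Y_k=(BS)_k$ and $Z_k=(BS)_{k+1:m}$. Let $\xi_n(B)=(\xi_n(Y_k,Z_k))_{k<m}$. The criterion of [5, 11] is

$$\mathcal J_n(B)=\|\xi_n(B)\|^2=\sum_{k=1}^{m-1}\mathcal I_n(Y_k,Z_k).$$

Define $\xi(B)$ and $\mathcal J(B)$ likewise.

Without first moments $\mathcal J$ can be infinite, so uniform convergence of $\mathcal J_n$ is not available. The next result replaces it.

**Theorem 2.1.** *Let $\mathbb E|S|^{1/2}<\infty$. Almost surely, the following hold for all matrices $B_n$ and along every subsequence.*

*(a) If $B_n\to I$ and $e_l(B_n)g_l^2\to0$ for every $l$, then $\mathcal J_n(B_n)\to0$.*

*(b) If $\mathcal J_n(B_n)\to0$ and $B_n\to B$, where $B$ has no zero row, then $B$ has exactly one nonzero entry in each row and column.*

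## 3 Application of Distance Covariance to ICA

Let $N(W)$ be $W$ with its rows scaled to unit length. Rescaling the sources, we assume $N(W_0)=W_0$. We measure error by

$$\operatorname{err}(W)=\min_\Pi\|\Pi N(W)-W_0\|,$$

where $\Pi$ runs over signed permutation matrices.

In [3, 5], sign and ordering conventions select a representative $[W]_\Omega$. Convergence $[W_n]_\Omega\to W_0$ implies $\operatorname{err}(W_n)\to0$. The converse holds unless the conventions have a tie at $W_0$ that makes $[\cdot]_\Omega$ discontinuous there.

### 3.1 Prewhitening and the Objective Function

Sample covariances have divisor $n$; this choice does not affect the errors. The prewhitened matrices are

$$\mathcal W_n=\{O\hat\Sigma_X^{-1/2}:O\in\mathcal O(m)\}=\{W:W\hat\Sigma_XW^T=I\}.$$

The quantity $\mathcal J_n(WA)$ is computed from the observable vectors $WX(j)$. Let $\hat W$ and $\check W$ be any measurable choices of

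$$\hat W\in\operatorname*{arg\,min}_{W\in\mathcal W_n}\mathcal J_n(WA),\qquad \check W\in\operatorname*{arg\,min}_{W\in N(\mathcal W_n)}\mathcal J_n(WA). \tag{3.1}$$

Each requires one optimization over $\mathcal O(m)$.

Write $\hat\Sigma_S=(\hat\sigma_{kl})=DRD$, where $D=\operatorname{diag}(\hat\sigma_k)$ and $R$ is the sample correlation matrix. Almost surely $\hat\sigma_k^2\to\operatorname{Var}S_k\in(0,\infty]$. In source coordinates the prewhitened matrices are

$$\mathcal B_n=\mathcal W_nA=\{QR^{-1/2}D^{-1}:Q\in\mathcal O(m)\}.$$

The idea that $N(\mathcal W_n)$ can approach $W_0$ despite heavy tails is due to Chen and Bickel [3]. We need a version that controls each column on its own scale. It comes from orthogonalizing the sources in order of decreasing sample variance. Put

$$\tau_n=\max_{k\ne l}\frac{|\hat\sigma_{kl}|}{\max(\hat\sigma_k,\hat\sigma_l)}.$$

**Lemma 3.1.** *If $\|R-I\|\le1/2$, there is a matrix $G$ with unit diagonal such that $G\hat\Sigma_SG^T=\tilde D^2$ with $\tilde D$ positive and diagonal, and*

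$$e_l(G)\le C\min\big(\|R-I\|,\ \tau_n/\hat\sigma_l\big),\qquad 1-\|R-I\|\le\tilde D_{kk}^2/\hat\sigma_k^2\le1.$$

*Proof.* Relabel so that $\hat\sigma_1\ge\dots\ge\hat\sigma_m$. Let row $k$ of $G$ give the residual of the least squares regression, with intercept, of $S_k$ on $S_1,\dots,S_{k-1}$. The residuals are uncorrelated in the sample, and the $k$th has variance between $\lambda_{\min}(R)\hat\sigma_k^2$ and $\hat\sigma_k^2$. The normal equations read

$$(\hat\sigma_lG_{kl})_{l<k}=-(R_{1:k-1,1:k-1})^{-1}(\hat\sigma_{lk}/\hat\sigma_l)_{l<k}.$$

The inverse has norm at most $2$. Each entry of the last vector is bounded by both $\tau_n$ and $\hat\sigma_k\|R-I\|$. Since $\hat\sigma_k\le\hat\sigma_l$ for $l<k$, the claim follows. □

Thus $\tilde D^{-1}G\in\mathcal B_n$ and $W^*:=N(GW_0)\in N(\mathcal W_n)$. The matrix $B^*:=W^*A$ is a diagonal matrix times $G$. When $\|R-I\|$ is small,

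$$\|B^*-I\|\le C\|R-I\|,\qquad e_l(B^*)\le C\tau_n/\hat\sigma_l,\qquad \mathcal J_n(\check WA)\le\mathcal J_n(B^*). \tag{3.2}$$

For i.i.d. samples we also use the classical permutation variance formula. If $(a_j)$ and $(b_j)$ are vectors in Hilbert spaces, each family summing to zero, and $\pi$ is a uniform permutation, then

$$\mathbb E\Big\|\frac1n\sum_ja_j\otimes b_{\pi(j)}\Big\|^2=\frac1{n-1}\Big(\frac1n\sum_j\|a_j\|^2\Big)\Big(\frac1n\sum_j\|b_j\|^2\Big). \tag{3.3}$$

Given the unordered samples of two independent variables, their pairing is uniform. Hence, with no moment assumption,

$$\|R-I\|=O_P(n^{-1/2}),\qquad \mathbb E_n|S_kS_l|=O_P(g_kg_l)\quad(k\ne l). \tag{3.4}$$

The first bound follows from (3.3). The second holds because the conditional mean is $g_kg_l$.

### 3.2 Consistency of the Estimator for ICA

Our results on rates use two further conditions.

**(D)** Every source has a square-integrable density.

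**(T)** For each $k$, either $S_k$ has finite variance and we put $\alpha_k=2$, or $\mathbb P(|S_k|>x)$ is regularly varying with index $-\alpha_k$, where $1<\alpha_k<2$.

The main result places no restriction on the number of infinite variances.

**Theorem 3.2.** *Assume (I).*

*(a) If $\mathbb E|S|<\infty$, then $\operatorname{err}(\check W)\to0$ almost surely.*

*(b) If the sample is i.i.d. and $\mathbb E|S|^{2/3}<\infty$, then $\operatorname{err}(\check W)\to0$ in probability.*

*(c) There is an i.i.d. model with $m=3$ and $\mathbb E|S|^p<\infty$ for all $p<2/3$ in which $\operatorname{err}(\check W)$ does not tend to zero in probability.*

*(d) If the sample is i.i.d., (D) holds, and either (T) holds or $\mathbb E|S|^{3/2}<\infty$, then $\operatorname{err}(\check W)=O_P(n^{-1/2})$.*

*Proof of (a) and (b).* Matrices with unit rows form a compact set. By Theorem 2.1(b) and (3.2), it therefore suffices to show $\mathcal J_n(B^*)\to0$. By Theorem 2.1(a), this follows from

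$$R\to I,\qquad e_l(B^*)g_l^2\to0\quad(1\le l\le m). \tag{3.5}$$

For convergence in probability, apply these implications along almost surely convergent subsequences.

In (a), independence gives $\mathbb E|S_kS_l|<\infty$ for $k\ne l$. The ergodic theorem gives $\hat\sigma_{kl}\to0$ and $g_l=O(1)$ almost surely. Hence $R\to I$, and (3.5) follows from (3.2).

In (b), $R\to I$ by (3.4). For $K>0$, Hölder's inequality gives

$$g_l\le K+\big(\mathbb E_n|S_l|^{2/3}\mathbf 1_{|S_l|>K}\big)^{3/4}\big(\mathbb E_nS_l^2\big)^{1/4}.$$

Suppose $S_l$ has infinite variance. Letting $n\to\infty$ and then $K\to\infty$ shows that $g_l^2=o((\mathbb E_nS_l^2)^{1/2})$ almost surely. Since $\hat\sigma_l^2\ge\mathbb E_nS_l^2-g_l^2$, we get $g_l^2=o(\hat\sigma_l)$. For a source of finite variance, $g_l^2=O(\hat\sigma_l)$ is immediate. By (3.4),

$$|\hat\sigma_{kl}|\le\mathbb E_n|S_kS_l|+g_kg_l=O_P\big((\hat\sigma_k\hat\sigma_l)^{1/2}\big),$$

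so $\tau_n=O_P(1)$. For a source of infinite variance, $e_l(B^*)g_l^2\le C\tau_ng_l^2/\hat\sigma_l\to0$. For the others, $g_l=O(1)$ and $e_l(B^*)\to0$. This proves (3.5). □

Parts (c) and (d) are proved in the Appendix.

### 3.3 ICA without Row Normalization

We turn to the estimator $\hat W$ of [5]. It too can accommodate any number of infinite variances.

**Theorem 3.3.** *Assume (I).*

*(a) If $m=2$, parts (a), (b) and (d) of Theorem 3.2 hold for $\hat W$.*

*(b) If the sample is i.i.d. and $\mathbb E|S|^{2m/(m+1)}<\infty$, then $\operatorname{err}(\hat W)\to0$ in probability.*

*(c) Suppose the sample is i.i.d., (D) and (T) hold, and*

$$\kappa:=\min_l\Big(\frac{\alpha_l}2+\frac1{\alpha_l}\Big)-\frac12-\max_k\frac1{\alpha_k}>0.$$

*Then $\operatorname{err}(\hat W)=O_P(n^{-\kappa+\epsilon})$ for every $\epsilon>0$.*

Since $\alpha/2+1/\alpha\ge\sqrt2$, we have $\kappa>0$ whenever all $\alpha_k\ge1.1$. If the heavy-tailed sources share an index $\alpha\in(1,2)$, then $\kappa=(\alpha-1)/2$. We do not settle the behaviour of $\hat W$ under (D) and (T) when $m>2$ and $\kappa\le0$. In that range $\check W$ is still $\sqrt n$-consistent.

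Finite means alone are not enough for $\hat W$, even with a single heavy tail.

**Theorem 3.4.** *Let $m=4$ and $A=I$, and let the sample be i.i.d. with*

$$\phi_1(u)=\phi_2(u)=\phi_3(u)=(1+u^2)^{-1/12},\qquad\phi_4(u)=e^{-|u|^\alpha},\qquad 1<\alpha<36/35.$$

*Then $\operatorname{err}(\hat W)$ does not tend to zero in probability.*

The first three sources are differences of independent gamma variables and have all moments. The fourth is stable with finite mean. So all hypotheses of [5, Theorem 3.2] hold.

The argument in [5] shows that the orthogonal factor approaches a signed permutation. However, the row belonging to the heavy source should have length of order $1/\hat\sigma_4\to0$, and normalizing it magnifies its errors. In the example, mixing a small multiple of a light source into that row lowers the criterion.

## References

[1] J. Anderson, N. Goyal, A. Nandi and L. Rademacher. Heavy-tailed analogues of the covariance matrix for ICA. *Proceedings of AAAI*, 31, 2017.

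[2] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[3] A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53:3625–3632, 2005.

[4] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[5] R. A. Davis and L. Fernandes. Independent component analysis with heavy tails using distance covariance. Manuscript, January 16, 2022.

[6] R. A. Davis and S. Ng. Time series estimation of the dynamic effects of disaster-type shocks. arXiv:2107.06663.

[7] A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[8] S. Leyder, J. Raymaekers, P. J. Rousseeuw, T. Van Deuren and T. Verdonck. Independent component analysis by robust distance correlation. arXiv:2505.09425, 2025.

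[9] R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41:3284–3305, 2013.

[10] M. Martinoli, D. Di Francesco, A. Moneta and R. Seri. Distance covariance for ICA-based identification: asymptotic theory and estimation. arXiv:2612.18562, 2026.

[11] D. S. Matteson and R. S. Tsay. Independent component analysis via distance covariance. *Journal of the American Statistical Association*, 112:623–637, 2017.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

[13] G. J. Székely, M. L. Rizzo and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35:2769–2794, 2007.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Appendix: Proofs

Put $F_B=(\Phi(Y_k)\otimes\Phi(Z_k))_{k<m}$ and $f_B=(\Phi(Y_k),\Phi(Z_k))_{k<m}$. By (2.1),

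$$\|\Phi(y)\otimes\Phi(z)-\Phi(y')\otimes\Phi(z')\|\le2(|y-y'||z|)^{1/2}+2(|y'||z-z'|)^{1/2}.$$

For $B,B'$ in a bounded set we thus have

$$\|F_B-F_{B'}\|\le C\|B-B'\|^{1/2}|S|,\qquad\|f_B-f_{B'}\|\le C\|B-B'\|^{1/2}|S|^{1/2}. \tag{A.1}$$

When $B'=I$, expand the products under the square roots in terms of the $|S_i||S_l|$. The two factors come from disjoint sets of rows, so every coefficient of $S_l^2$ contains an off-diagonal entry of column $l$. With $\zeta=\sum_{i\ne l}|S_iS_l|^{1/2}$, this gives

$$\|F_B-F_I\|\le C\|B-I\|^{1/2}\zeta+C\sum_le_l(B)^{1/2}|S_l|,\qquad\|F_I\|\le C\zeta. \tag{A.2}$$

*Proof of Theorem 2.1.* (a) Independence gives $\mathbb E\zeta<\infty$. The ergodic theorem for integrable Hilbert-valued variables yields $\xi_n(I)\to\xi(I)=0$ almost surely. Also $\mathbb E_n\zeta$ and $\mathbb E_n|S|^{1/2}$ stay bounded. By (2.2), (A.1) and (A.2),

$$\|\xi_n(B_n)-\xi_n(I)\|\le O(1)\|B_n-I\|^{1/2}+C\sum_le_l(B_n)^{1/2}g_l\to0.$$

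(b) Almost surely the empirical law of $S$ converges weakly, so its characteristic function converges locally uniformly. Hence $\xi_n(B_n)\to\xi(B)$ pointwise, and Fatou's lemma gives $\mathcal J(B)=0$. The components of $BS$ are therefore independent. They are nondegenerate because $B$ has no zero row. No nontrivial combination of them can vanish, so $B$ is invertible.

We finish as in [4]. The Darmois–Skitovich theorem [7] says that if two linear forms in independent variables are independent, every variable occurring in both is Gaussian. Two rows of $B$ can thus share only the Gaussian source. If they did, the ratio of their joint characteristic function to the product of the marginals would be $e^{-ast}$ near zero, with $a\ne0$. This contradicts independence, so each column has just one nonzero entry. □

From now on the sample is i.i.d. When the sources have finite means we centre them, which changes neither estimator.

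**Lemma A.1.** *Let $\mathbb E|S|<\infty$, and let $\mathcal C_n$ be nonrandom, uniformly bounded sets of matrices. Let $H_B$ be one of $F_B$, $f_B$, $F_B-F_I$, $f_B-f_I$. Suppose that on $\mathcal C_n$ its norm is bounded by a finite sum $\sum_ic_{i,n}\zeta_i(S)$ of nonnegative terms, where $\mathbb E\zeta_i^{p_i}<\infty$ and $1\le p_i\le2$. Then*

$$\sup_{B\in\mathcal C_n}\|(\mathbb E_n-\mathbb E)H_B\|=O_P\Big(n^{-1}+\log n\sum_ic_{i,n}n^{1/p_i-1}\Big).$$

*Proof.* Put $h_n=\sum_ic_{i,n}n^{1/p_i}$ and $\eta=\max_i\zeta_in^{-1/p_i}$. Then

$$\|H_B\|\le h_n\eta,\qquad n\mathbb P(\eta>1)\to0,\qquad\mathbb E\min(\eta,\eta^2)\le C/n.$$

Replace $H_B$ by $H_B\mathbf 1_{\eta\le1}$. With probability tending to one no sample value changes, and the mean changes by at most $Ch_n/n$.

We use Bernstein's inequality in Hilbert space [12]. A sum of independent centred vectors, with norms at most $h$ and total second moment at most $v$, exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2v+2hx/3)\}$. Take $h=2h_n$, $v=Ch_n^2$, and $x$ a large multiple of $h_n\log n$. Apply a union bound over an $n^{-2}$-net of $\mathcal C_n$ of polynomial size. By (A.1), the discretization error is $O_P(1/n)$. □

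To bound the $k$th term of $\mathcal J(B)$, put

$$u_l=sB_{kl},\qquad v_l=\sum_{j>k}t_jB_{jl},\qquad\chi_l(u,v)=\phi_l(u+v)-\phi_l(u)\phi_l(v).$$

Then $\xi(Y_k,Z_k)=\prod_l\phi_l(u_l+v_l)-\prod_l\phi_l(u_l)\phi_l(v_l)$, and telescoping gives

$$|\xi(Y_k,Z_k)|\le|\chi_k(u_k,v_k)|\prod_{l\ne k}|\phi_l(v_l)|+|\phi_k(u_k+v_k)|\sum_{l\ne k}|\chi_l(u_l,v_l)|. \tag{A.3}$$

If $S_l'$ is an independent copy of $S_l$, then

$$|\chi_l(u,v)|=|\chi_l(v,u)|\le\mathbb E\big[|e^{iuS_l}-1|\,|e^{iv(S_l-S_l')}-1|\big]. \tag{A.4}$$

**Lemma A.2.** *Assume (D), and let $\beta_l\in(1,2]$ satisfy $\mathbb E|S_l|^{(1+\beta_l)/2}<\infty$. Let $G$ be any matrix with unit diagonal and $\|G-I\|\le1/2$. Then, uniformly over diagonal $\Lambda$ in a bounded set,*

$$\mathcal J(\Lambda G)\le C\sum_le_l(G)^{\beta_l}.$$

*Proof.* Consider the $k$th term, and write $e_l=e_l(G)$. By homogeneity take $\Lambda_{kk}=1$, so that $u_k=s$. For $1<\beta\le2$ and every $j$, splitting at $|x|=1$ and using Plancherel's theorem gives

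$$\sup_a\int|x|^\beta|\phi_j(x+a)|^2d\omega_1(x)<\infty. \tag{A.5}$$

For the summand $l\ne k$ in (A.3), use (A.4), Minkowski's inequality and $|e^{ix}-1|\le2|x|^{\beta_l/2}$. Integrate in $s$ by (A.5), then in $t$ by (2.1). The norm of the summand is at most

$$Ce_l^{\beta_l/2}\,\mathbb E\big[|S_l|^{\beta_l/2}|S_l-S_l'|^{1/2}\big]\le Ce_l^{\beta_l/2}.$$

For the first term of (A.3), the same inequalities give $\int|\chi_k(s,v_k)|^2d\omega_1(s)\le C|v_k|^{\beta_k}$. Let $t'=(\Lambda_{jj}t_j)_{j>k}$. Then $|v_k|\le Ce_k|t'|$, while $|(v_l)_{l>k}|\ge|t'|/2$. The squared norm of the first term is therefore at most

$$Ce_k^{\beta_k}\sum_{l>k}\int|v_l|^{\beta_k}|\phi_l(v_l)|^2d\omega_{m-k}(t).$$

The image of $\omega_q$ under $t\mapsto\langle b,t\rangle$ is $|b|\omega_1$, so (A.5) bounds these integrals. □

Under (T), for each $\epsilon>0$ and with probability tending to one,

$$n^{1/\alpha_l-1/2-\epsilon}\le\hat\sigma_l\le n^{1/\alpha_l-1/2+\epsilon},\qquad\tau_n\le n^{-1/2+\epsilon}. \tag{A.6}$$

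The bounds on $\hat\sigma_l$ are clear if $\alpha_l=2$. Otherwise the lower bound comes from the largest observation, and the upper bound from the Marcinkiewicz–Zygmund law for $S_l^2$. For $k\ne l$, the product $S_kS_l$ is centred and has all moments of order $p<\min(\alpha_k,\alpha_l)$. The same law gives $\hat\sigma_{kl}=o(n^{1/p-1})$ for such $p>1$, and the bound on $\tau_n$ follows.

**Lemma A.3.** *(a) Under (T), $\sup_{B\in\mathcal B_n}\|\xi_n(B)-\xi(B)\|=O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$.*

*(b) Under the hypotheses of Theorem 3.2(d), both $\mathcal J(\tilde D^{-1}G)$ and $\mathcal J_n(B^*)$ are $O_P(1/n)$.*

*Proof.* Uniformly over bounded $B$, (2.2) gives

$$\|\xi_n(B)-\xi(B)\|\le\|(\mathbb E_n-\mathbb E)F_B\|+O_P(1)\|(\mathbb E_n-\mathbb E)f_B\|.$$

(a) By (3.4) and (A.6), with probability tending to one $\mathcal B_n$ lies in a nonrandom bounded set of matrices whose $l$th columns have norm at most $2n^{1/2-1/\alpha_l+\epsilon}$. On that set,

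$$\|F_B\|\le C|BS|\le C\sum_ln^{1/2-1/\alpha_l+\epsilon}|S_l|,\qquad\|f_B\|\le C|S|^{1/2}.$$

Apply Lemma A.1, with exponents just below $\alpha_l$ for $F_B$ and exponent $2$ for $f_B$.

(b) If $\mathbb E|S_l|^{3/2}<\infty$, take $\beta_l=2$ and use $e_l(G)=O_P(n^{-1/2})$. For any remaining source, (T) holds with $\alpha_l\le3/2$. Take $\alpha_l<\beta_l<2\alpha_l-1$, and use $e_l(G)=O_P(n^{-1/\alpha_l+\epsilon})$, which follows from Lemma 3.1 and (A.6). Lemma A.2 shows that $\mathcal J(\tilde D^{-1}G)$ and $\mathcal J(B^*)$ are $O_P(1/n)$.

With probability tending to one, $B^*$ lies in the nonrandom set where $\|B-I\|\le n^{-1/2+\epsilon}$ and, for the remaining sources, $e_l(B)\le n^{-1/\alpha_l+\epsilon}$. Apply Lemma A.1 there to $F_B-F_I$ and $f_B-f_I$, with the envelopes in (A.2) and (A.1). Up to factors $n^{C\epsilon}$, the contributions are:

- $n^{-3/4}$ from the square-integrable variables $\zeta$ and $|S|^{1/2}$;
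- $n^{-7/12}$ from a source with a moment of order $3/2$;
- $n^{1/(2\alpha_l)-1}$ from a remaining source.

For small $\epsilon$ all are $o(n^{-1/2})$. Finally, $F_I$ and $f_I$ are square integrable, so their centred averages are $O_P(n^{-1/2})$. Thus $\|\xi_n(B^*)-\xi(B^*)\|=O_P(n^{-1/2})$. □

The next lemma is a quantitative form of the classical differencing proof of the Darmois–Skitovich theorem [7]. Define

$$\mathcal E(B)=\sum_{k<m}\int_{[-1,1]^m}|\xi(Y_k,Z_k)(t_k,t_{k+1:m})|\,dt.$$

The weights are bounded below on the cube, so $\mathcal E(B)\le C\mathcal J(B)^{1/2}$.

Fix $\sigma_0>0$, and for $\sigma_l\ge\sigma_0$ put $\psi_l(u)=\log\phi_l(u/\sigma_l)$ near zero. Choose $0<r\le1/(2\sqrt m)$ so that $|\psi_l(u)|\le1/(m+m^2)$ for $|u|\le4\sqrt m\,r$ and all such $\sigma_l$.

**Lemma A.4.** *Let $B=M\operatorname{diag}(\sigma_l^{-1})$ with $\|M\|,\|M^{-1}\|\le2$. For $h\in C_c^\infty(-r,r)$, $j\ne k$ and every $l$,*

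$$\Big|M_{jl}M_{kl}\int\psi_lh'''\Big|\le C_h\mathcal E(B). \tag{A.7}$$

*If $\int h=1$, then also*

$$\Big|\sum_lM_{jl}M_{kl}\int\psi_lh''\Big|\le C_h\mathcal E(B). \tag{A.8}$$

*Proof.* Put $x=M^Tt$. On the set $x\in(-r,r)^m$, where $|t|\le1$, let

$$L(t)=\sum_l\psi_l(x_l)-\sum_{i,l}\psi_l(M_{il}t_i).$$

There $|L|\le1$, and $\prod_i\phi_{(BS)_i}(t_i)$ has modulus at least $e^{-1}$. Hence

$$|L|\le4|e^L-1|\le C\Big|\phi_{BS}(t)-\prod_i\phi_{(BS)_i}(t_i)\Big|\le C\sum_{i<m}|\xi(Y_i,Z_i)(t_i,t_{i+1:m})|.$$

So $\int|L|\,dx\le C\mathcal E(B)$ over this set.

Let $H(x)=\prod_ih_i(x_i)$, where $h_l=h$ and the other $h_i\in C_c^\infty(-r,r)$ have integral one. Integrate $L$ against $\partial_{t_j}\partial_{t_k}\partial_{x_l}H$. Each $\psi_{l'}(M_{il'}t_i)$ contributes zero, being constant in $t_j$ or in $t_k$. Each $\psi_i(x_i)$ with $i\ne l$ contributes zero, being constant in $x_l$. Since $\partial_{t_j}=\sum_iM_{ji}\partial_{x_i}$, what remains is $M_{jl}M_{kl}\int\psi_lh'''$. This proves (A.7). For (A.8), take all $h_i=h$ and integrate against $\partial_{t_j}\partial_{t_k}H$. □

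For a non-Gaussian source and fixed $\sigma_l$, some $h$ has $\int\psi_lh'''\ne0$. Otherwise $\psi_l$ would be a polynomial of degree at most two near zero. The source would then have the moments, and hence the law, of a Gaussian or constant variable.

*Proof of Theorem 3.2(d).* Let $M=\check WA$. By (3.2) and Lemma A.3(b), $\mathcal J_n(M)=O_P(1/n)$.

The functions $e^{i\langle u,S\rangle}$ are Hölder of order $1/2$ in $u$, with the square-integrable constant $2|S|^{1/2}$. For $u$ in a bounded set they therefore form a Donsker class [14, Theorems 2.7.11 and 2.5.6]. The empirical characteristic function thus has uniform error $O_P(n^{-1/2})$ on bounded sets, and

$$\mathcal E(M)\le C\mathcal J_n(M)^{1/2}+O_P(n^{-1/2})=O_P(n^{-1/2}).$$

By part (a), $M$ is within $o(1)$ of a signed permutation. Apply Lemma A.4 with all $\sigma_l=1$. For every non-Gaussian source and $j\ne k$, (A.7) gives $M_{jl}M_{kl}=O_P(n^{-1/2})$. For the Gaussian source, if there is one, $\int\psi_lh''=-\operatorname{Var}S_l\ne0$, and (A.8) gives the same bound. So all entries of $M$ outside the permutation pattern are $O_P(n^{-1/2})$, which proves the claim. □

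*Proof of Theorem 3.2(c).* Take $A=I$. Let $\mathbb P(S_l>x)=x^{-2/3}$ for $x\ge1$ and $l=1,2$, and let $S_3$ be uniform on $[0,1]$.

First we bound the minimum. Let $Q$ be orthogonal with last column $(1,1,1)^T/\sqrt3$. The last entry of each row of $W=QR^{-1/2}D^{-1}$ tends to $2$ in probability. With probability tending to one, the components of $N(W)X$ therefore have sample variances at most one. Centring and using (2.1) and (2.2), we get $\mathcal J_n(\check W)\le C_0$ for an absolute constant $C_0$.

Fix $K\ge4$. Consider the event that for $l=1,2$ there is an index $j_l$ with

$$Kn^{3/2}\le S_l(j_l)\le2Kn^{3/2},\qquad\sum_{j\ne j_l}S_l(j)\le n^{3/2}.$$

Its probability has a positive limit. Indeed, $n\mathbb P(Kn^{3/2}\le S_l\le2Kn^{3/2})$ is a positive constant, and $n^{-3/2}\sum_{j<n}S_l(j)$ converges to a stable law with support $[0,\infty)$.

Suppose $\check W$ is consistent. After discarding events of vanishing probability, we have $B:=\Pi\check W=I+o(1)$ for some signed permutation $\Pi$, and

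$$\mathbb E_nS_1S_2=o(n),\qquad\mathbb E_n|S|^{1/2}=O(1),\qquad S_i(j_l)=o(\sqrt n)\quad(i\ne l).$$

The first bound is the Marcinkiewicz–Zygmund law with exponent $3/5$. The last holds because $j_l$ depends only on source $l$. It follows that

$$-\hat\sigma_{12}\ge(1-o(1))K^2n,\qquad\hat\sigma_1^2,\hat\sigma_2^2\le9K^2n^2,\qquad\hat\sigma_{i3}=O(\sqrt n).$$

The constraint $(B\hat\Sigma_SB^T)_{12}=0$ now forces $|B_{12}|+|B_{21}|\ge(1-o(1))/(9n)$. By symmetry, suppose $|B_{21}|\ge1/(20n)$.

Put $V=BS$ and $\Delta=Kn^{3/2}/2$. For large $n$, $V_1(j_1)$ exceeds every other $V_1(j)$ by at least $\Delta$, and $|V_2(j_1)|\ge K\sqrt n/21$. Some term of $\mathcal J_n(\check W)$ has $\pm V_1$ in one argument, which we call $Y$, and $\pm V_2$ in the other, which we call $Z$.

Take a fixed smooth function $h_0$ supported in the open unit ball, with $h_0(0)=1$. Write

$$h(y)=h_0\big((y-Y(j_1))/\Delta\big)=\int e^{i\langle s,y\rangle}\hat h(s)\,ds.$$

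Among the observations, $h(Y)$ is nonzero only at $j_1$. Thus

$$\int\hat h(s)\,\xi_n(Y,Z)(s,\cdot)\,ds=n^{-1}\big(\Phi(Z(j_1))-\mathbb E_n\Phi(Z)\big).$$

By scaling, $\int|\hat h(s)|^2|s|^{1+\dim Y}ds=C/\Delta$. The Cauchy–Schwarz inequality and (2.1) give

$$\mathcal I_n(Y,Z)\ge c\Delta n^{-2}\big(|Z(j_1)|^{1/2}-O(1)\big)^2\ge c'K^2,$$

with $c'$ independent of $K$. For large $K$ this contradicts $\mathcal J_n(\check W)\le C_0$. □

*Proof of Theorem 3.3.* (a) For $m=2$, homogeneity gives

$$\mathcal J_n(WA)=|\det W|\,\frac{\mathcal J_n(N(W)A)}{|\det N(W)|}.$$

Here $|\det W|$ is constant on $\mathcal W_n$, $|\det N(\hat W)|\le1$, and $\det W^*\to\det W_0\ne0$. Hence $\mathcal J_n(N(\hat W)A)\le C\mathcal J_n(B^*)$. Apart from unit rows, this is the only property of $\check W$ used in proving parts (a), (b) and (d) of Theorem 3.2.

(b) Apply (3.3) to each term of $\mathcal J_n(D^{-1})$, conditionally on the unordered samples of $S_k$ and of the vector $S_{k+1:m}$. These samples determine the relevant entries of $D$, so $\mathcal J_n(D^{-1})=O_P(1/n)$. Lemma 3.1 gives $\|\tilde D^{-1}G-D^{-1}\|=O_P(n^{-1/2})$. By (A.1),

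$$\mathcal J_n(\hat WA)\le\mathcal J_n(\tilde D^{-1}G)=O_P(n^{-1/2}).$$

For a positive diagonal $q\times q$ matrix $\Lambda$ of bounded norm, with least entry $\lambda$, a change of variables gives

$$\mathcal I_n(Y,\Lambda Z)\ge\frac{\lambda^{q+1}}{\det\Lambda}\mathcal I_n(Y,Z)\ge c\lambda^q\mathcal I_n(Y,Z).$$

The row lengths of $\hat W$ lie between $c/\max_l\hat\sigma_l$ and $C$. Therefore

$$\mathcal J_n(N(\hat W)A)\le C\max_l\hat\sigma_l^m\,\mathcal J_n(\hat WA).$$

The Marcinkiewicz–Zygmund law gives $\hat\sigma_l^2=o(n^{1/m})$, so the right side is $o_P(1)$. Apply Theorem 2.1(b).

(c) Let $\hat B=\hat WA$ and $M=\hat BD=QR^{-1/2}$. Minimality and Lemma A.3 give $\mathcal E(\hat B)=O_P(n^{-1/2+\epsilon})$. We apply Lemma A.4 with $\sigma_l=\hat\sigma_l$, holding these numbers fixed in expectations. Put $\nu_l=\mathbb P(|S_l|>\sigma_l)$ if $\alpha_l<2$, and $\nu_l=1$ otherwise. We claim that, with probability tending to one,

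$$\nu_l|M_{jl}M_{kl}|\le C\mathcal E(\hat B)\qquad(j\ne k). \tag{A.9}$$

For a non-Gaussian source of finite variance, $\sigma_l$ converges, and (A.7) gives the claim.

If $\alpha_l<2$, put $V=S_l/\sigma_l$. As $\mathbb EV=0$, Karamata's theorem [2] gives

$$\sup_{|u|\le1}|\phi_V(u)-1|\le C\,\mathbb E\min(|V|,V^2)\le C\nu_l.$$

Take a nonzero, even, nonnegative $w\in C_c^\infty(-r/2,r/2)$, and let $h=(w*w)'$. The transform $\hat w(x)=\int e^{iux}w(u)\,du$ is real, and positive on $[-2,2]$. By regular variation,

$$\Big|\int\psi_lh'''\Big|\ge\mathbb E[V^4\hat w(V)^2]-C\nu_l^2\ge c\,\mathbb P(1<|V|\le2)-C\nu_l^2\ge c'\nu_l.$$

So (A.7) again gives the claim.

For every source, $|\int\psi_lh''|\le C_h\nu_l$. The claim for the Gaussian source now follows from (A.8).

By (A.6), $\nu_l\ge n^{\alpha_l/2-1-\epsilon}$ with probability tending to one. Each column of $M$ has an entry of modulus at least $1/(2\sqrt m)$. By (A.9), the other entries of column $l$ are $O_P(n^{(1-\alpha_l)/2+2\epsilon})$, which tends to zero for small $\epsilon$. Since $\|M^{-1}\|\le2$, the large entries lie in distinct rows. Permute them onto the diagonal. Then for $k\ne l$,

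$$\Big|\frac{\hat B_{kl}}{\hat B_{kk}}\Big|=\Big|\frac{M_{kl}}{M_{kk}}\Big|\frac{\hat\sigma_k}{\hat\sigma_l}=O_P\big(n^{(1-\alpha_l)/2+1/\alpha_k-1/\alpha_l+4\epsilon}\big)=O_P(n^{-\kappa+4\epsilon}).$$

As $\epsilon$ is arbitrary, the result follows. □

*Proof of Theorem 3.4.* Put $\delta=n^{-1/2}$, $d=n^{1/2-1/\alpha}$ and $\theta=\delta^{5/6}$. The range of $\alpha$ gives $\delta=o(d)$ and $d=o(\delta^{17/18})$. By the stable limit theorem, $d\hat\sigma_4$ converges in law to a positive variable. For distinct $k,l\le3$ we have $\hat\sigma_k^2\to1/6$, and $R_{kl}/\delta$ is asymptotically standard normal.

**Step 1: the minimum is $O_P(\delta^{25/18})$.** Orthonormalize the sources in the sample in the order $4,1,2,3$. Then rotate rows $1$ and $4$ through the angle $\theta$. The result is a matrix in $\mathcal B_n$ of the form

$$B=\begin{pmatrix}a_1&0&0&O_P(\theta d)\\O_P(\delta)&a_2&0&O_P(\delta d)\\O_P(\delta)&O_P(\delta)&a_3&O_P(\delta d)\\a_4\theta&0&0&O_P(d)\end{pmatrix},\qquad a_i\xrightarrow{P}\sqrt6.$$

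In (A.3), the summand $l\ne k$ has squared norm at most $|B_{kl}||B_{k+1:4,l}|\mathcal I(S_l,S_l)=O_P(\delta\theta)$.

For the first term of (A.3), use $\int|\chi_k(u_k,v_k)|^2d\omega_1(s)\le C\min(1,v_k^2)$, which follows from (A.4), and $|\phi_l(v)|^2\le|v|^{-1/3}$ for $l\le3$. The term vanishes for $k=3$. For $k=1$ and $k=2$, its squared norm is bounded by $O_P(1)$ times, respectively,

$$\int\min(1,\theta|t|)^2|v_2v_3|^{-1/3}d\omega_3(t)\le C\theta^{5/3},$$

$$\int\min(1,\delta|t|)^2|v_1v_3|^{-1/3}d\omega_2(t)\le C\theta^{-1/3}\delta^{5/3}.$$

These estimates follow in polar coordinates. The angular integrals are bounded by Cauchy–Schwarz, and in the second line the linear form $v_1$ has norm at least $c\theta$. Both bounds equal $C\delta^{25/18}$. Minimality and Lemma A.3(a) now give

$$\mathcal J(\hat W)=O_P(\delta^{25/18}). \tag{A.10}$$

**Step 2: consequences of consistency.** Suppose $\operatorname{err}(\hat W)\to0$ in probability. We can then select one sample for each large $n$ such that, along this deterministic sequence, $\operatorname{err}(\hat W)\to0$, $\mathcal J(\hat W)=O(\delta^{25/18})$, $R-I=O(\delta)$ and $\hat\sigma_4\asymp1/d$. We can also arrange that $\hat\sigma_k^2\to1/6$ and $|R_{kl}|\asymp\delta$ for distinct $k,l\le3$.

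Let $b_k$ be the row of $\hat W$ estimating source $k$, with sign chosen so that $b_{kk}>0$. Thus $b_{kl}=o(b_{kk})$ for $l\ne k$. Relabel the three identically distributed sources so that $b_1,b_2,b_3$ occur in this order in $\hat W$. The row $b_4$ may occur anywhere. We denote the frequency attached to $b_l$ by $t_l$.

The matrix $M=(b_{kl}\hat\sigma_l)$ satisfies $MRM^T=I$, so $MM^T=I+O(\delta)$. In particular $b_{44}=O(d)$. Hence $b_{4l}=o(d)$ for $l\le3$, and $M_{44}\to1$. For $k\le3$, the $(k,4)$ entry of $MM^T$ gives $M_{k4}=o(d)$. It follows that $b_{k4}=o(d^2)=o(\delta)$ and $b_{kk}\to\sqrt6$. For $\{k,l,h\}=\{1,2,3\}$, the equation $(MRM^T)_{kl}=0$ becomes

$$(1+o(1))b_{kl}+(1+o(1))b_{lk}+O(|b_{kh}b_{lh}|)=-\sqrt6R_{kl}+o(\delta). \tag{A.11}$$

Put $\lambda_l=-\log\phi_l$ and $\Gamma_l(u,v)=\lambda_l(u)+\lambda_l(v)-\lambda_l(u+v)$. For every term $\mathcal I(Y,Z)$ of the criterion,

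$$\xi(Y,Z)(s,t)=\phi_Y(s)\phi_Z(t)\Big(\exp\sum_l\Gamma_l(u_l,v_l)-1\Big). \tag{A.12}$$

We have $|\Gamma_l(u,v)|\le C\min(|u|,|v|)$, everywhere for $l\le3$ and on bounded sets for $l=4$. For $l\le3$ and $u,-v\in[1,2]$, we have $\Gamma_l(u,v)\ge\lambda_1(1)>0$.

**Step 3: $b_{12}$, $b_{13}$ and $b_{23}$ are $o(\delta)$.** Let $k<l\le3$. Suppose that along a subsequence $a:=|b_{kl}|\ge c\delta$, and $b_{ki}=O(a)$ for all $i\ne k$. In the term with $Y=b_kS$, restrict to

$$sb_{kl}\in[1,2],\qquad-t_lb_{ll}\in[1,2],$$

with any other coordinates of $t$ in $[-\eta,\eta]$ for a small fixed $\eta$.

On this set $v_l=t_lb_{ll}+o(1)$, and $v_i=O(\eta)+o(1)$ for $i\ne l$. Also $u_i=O(1)$ for $i\ne k$, and $u_k=O(1/a)$. So $\sum_i\Gamma_i\ge\lambda_1(1)/2$, $\phi_Z\ge c$ and $\phi_Y\ge ca^{1/6}$. The set has measure at least $ca$. By (A.12), $\mathcal J(\hat W)\ge ca^{4/3}\ge c\delta^{24/18}$, contrary to (A.10).

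Applying this to the larger of $|b_{12}|$ and $|b_{13}|$ shows that both are $o(\delta)$. Then (A.11) gives $b_{21},b_{31}=O(\delta)$. The argument now applies to $b_{23}$ and gives $b_{23}=o(\delta)$. A last use of (A.11) yields $|b_{32}|\asymp\delta$.

**Step 4: the contradiction.** In the term with $Y=b_2S$, restrict to

$$sb_{22}\in[1,2],\qquad-t_3b_{32}\in[1,2],$$

and to $|t_4|\le1/d$ if $b_4$ comes after $b_2$.

Here $v_2=t_3b_{32}+o(1)$, $v_1,v_4=O(1)$ and $v_3=O(1/\delta)$, while $u_i=o(1)$ for $i\ne2$. So $\sum_i\Gamma_i\ge\lambda_1(1)/2$, $\phi_Y\ge c$ and $\phi_Z\ge c\delta^{1/6}$. The set has measure of order $\delta^2/d$ if $t_4$ is present, and of the larger order $\delta$ otherwise. Therefore

$$\mathcal J(\hat W)\ge c\,\delta^{7/3}/d.$$

Since $d=o(\delta^{17/18})$, this is of larger order than $\delta^{25/18}$, contradicting (A.10). □
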